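\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\et}{\mathbf{e}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{What is the optimal shape of a highly conducting fin in a fast and weakly disturbed stream?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the one-dimensional model studied by Marck, Nadin and Privat, where the coolant keeps a fixed temperature, a fin of given volume can remove an arbitrarily large heat flux. We consider the three-dimensional problem for fins of arbitrary shape in a duct, the temperature and the velocity of the coolant being unknowns. We prove an explicit upper bound valid for every fin and every steady incompressible flow. We then solve the optimal design problem in the limit of a highly conducting fin and a large P\'eclet number, among fins that add a vanishing kinetic energy to a uniform stream between free-slip walls. The optimal flux is explicit, and is the same for potential flows and for steady Navier--Stokes flows of any viscosity. For a small base in a wide duct it equals $(T_d-T_\infty)\sqrt{\pi cUkV/2}$, where $V$ and $k$ are the volume and conductivity of the fin, and $U$ and $c$ the speed and volumetric heat capacity of the coolant. We construct maximizing sequences, and show that all maximizing sequences share the same limiting exit temperature and the same limiting thickness, measured along the stream.
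\end{abstract}

\noindent\textbf{Keywords:} conjugate heat transfer, shape optimization, Navier--Stokes equations, volume constraint, transport density, homogenization.

\medskip

\noindent\textbf{AMS classification:} 49Q10, 80M50, 76D55, 35B27.

\section{Introduction}

A fin is a piece of metal that carries heat from a hot body into a moving fluid. Metal is heavy and expensive, and a basic question of thermal design is how much heat a given volume of it can remove, and with which shape.

The classical answer is due to Schmidt \cite{Schmidt} and Duffin \cite{Duffin}; see also \cite{DuffinMcLain}. It is a parabolic profile along which the temperature is affine. It rests on Newton's law of cooling and neglects the effect of the slope on the wetted area. Snider and Kraus \cite{SniderKraus} observed that grooved fins do better once this effect is restored. Marck, Nadin and Privat \cite{MNP} proved, for a one-dimensional model of an axisymmetric fin, that the supremum of the flux at given volume is then infinite: a finely corrugated surface costs no metal. Alexandersen and Sigmund \cite{AS} return to Duffin's model because of this result, and ask whether truly optimal fins are branched.

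The infinite value comes from the assumption that every piece of surface meets fluid at the temperature $T_\infty$. A real coolant warms up. The problem described in the introduction of \cite{MNP} is indeed a coupled one. The temperature should be computed together with the flow, and a good fin should use little metal and disturb the stream as little as possible. Coupled problems of this kind have been studied numerically by topology optimization (see the review \cite{AA}, and \cite{PA} for a recent joint optimization of walls and flows), and analytically within prescribed families of shapes \cite{TP}. Rigorous bounds and sharp scaling laws are known when the flow is optimized in a fixed geometry without a conducting solid \cite{DT,Kumar,SFT}. To our knowledge, the optimal value over all shapes of the solid has not been determined for any such coupled fin problem. Two obstacles stand in the way. The flow depends on the shape, and the temperature equation is not self-adjoint, so that the minimum principle behind Duffin's proof is lost.

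\bigskip

The purpose of this article is to solve the coupled problem under the two criteria above, in an asymptotic regime: the fin is highly conducting, the P\'eclet number is large, and the kinetic energy added to a uniform stream tends to zero. No symmetry, regularity or topology is imposed on the fin, and no convective coefficient is used. The fluid is either ideal, or governed by the steady Navier--Stokes equations with no slip on the fin and free slip on the walls of the duct. When the base is small and the duct is wide, the optimal flux is
\begin{equation}\label{eq:law}
(T_d-T_\infty)\sqrt{\frac{\pi}{2}\,c\,U\,k\,V},
\end{equation}
where $T_d$ is the temperature of the base. It is approached by a stack of thin perforated plates set across the stream. For a base of any width we also compute the distribution of metal, projected along the stream, to which every maximizing sequence must converge.

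The main tool is an inequality (Proposition \ref{prop:main}) that replaces the missing minimum principle. Its test function is of the type used in Picone's identity and in the Donsker--Varadhan formula for non-self-adjoint operators \cite{DV}. The optimal thickness is a transport density, as in the theory of optimal conductors of Bouchitt\'e and Buttazzo \cite{BB}. The constructions borrow several devices from homogenization: extension into holes \cite{CSJP}, obstacles of critical size \cite{Allaire,CM}, and thin fibres that conduct heat without exchanging it \cite{CES}.

The plan is the following. Section \ref{sec:model} presents the model and the main inequality. The design problem and the results are stated in Sections \ref{sec:pb} and \ref{sec:results}, and the proofs occupy the rest of Section \ref{sec:opt}. Section \ref{sec:ccl} treats sheared streams and lists what remains open.

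\section{Modeling of a fin in a stream}\label{sec:model}

\subsection{Coupled model of the temperature and the flow}

The duct is $D=(0,L)\times\omega$, with $\omega=(-H/2,H/2)\times(0,H)$. Its points are written $x=(t,y)$ with $y=(y_1,y_2)$, and $\et$ is the unit vector of the $t$ axis. The traces of a function $\phi$ at $t=0$ and $t=L$ are denoted by $\phi_\inn$ and $\phi_\out$. The hot base $\Gamma$ is a relatively open subset of the floor $\{y_2=0\}$, and the undisturbed stream is $w(y)\et$. We make two assumptions.
\begin{itemize}
\item[$\mathbf{(H_1)}$] One has $\{t_0\}\times\gamma\subset\Gamma\subset(0,L)\times\gamma$ for some $t_0$, where $\gamma=(-a,a)\times\{0\}$ and $0<a\leq H/2$. A disc, or a rectangle aligned with the duct, satisfies this.
\item[$\mathbf{(H_2)}$] The function $w$ is Lipschitz on $\overline\omega$ and positive in $\omega$.
\end{itemize}

\begin{definition}
A fin is any measurable set $\Omega\subset D$. The pair $(\Omega,u)$ is admissible if $u\in L^2(D;\R^3)$ vanishes a.e.\ in $\Omega$ and
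\begin{equation}\label{eq:div}
\int_D u\cdot\nabla\phi=\int_\omega w\,(\phi_\out-\phi_\inn)\qquad\text{for all }\phi\in H^1(D).
\end{equation}
\end{definition}

Thus $u$ is incompressible, tangent to the walls, and crosses both ends with speed $w$. We divide all conductivities by $c$, and set $A=k>0$ in $\Omega$ and $A=\kappa>0$ in $D\setminus\Omega$. The reduced temperature $\theta=(T_d-T)/(T_d-T_\infty)$ equals $0$ on the base and $1$ in the fresh coolant. It solves
\[
\begin{array}{ll}
u\cdot\nabla\theta=\dv(A\nabla\theta)&\text{in }D,\\
\theta=0&\text{on }\Gamma,\\
w\theta-A\partial_t\theta=w&\text{on }\{t=0\},\\
A\partial_n\theta=0&\text{on the rest of }\partial D.
\end{array}
\]
The third line says that the energy entering the duct is that of fresh coolant. Let $H^1_\Gamma$ be the space of functions of $H^1(D)$ vanishing on $\Gamma$. The weak form is
\begin{equation}\label{eq:weak}
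\int_D A\nabla\theta\cdot\nabla\psi+\int_D\psi\,u\cdot\nabla\theta+\int_\omega w(\theta_\inn-1)\psi_\inn=0\qquad\text{for all }\psi\in H^1_\Gamma\cap L^\infty.
\end{equation}

\begin{lemma}\label{lem:state}
For every admissible pair, \eqref{eq:weak} has a unique solution $\theta\in H^1_\Gamma\cap L^\infty$, and
\begin{equation}\label{eq:energy}
0\leq\theta\leq1,\qquad \int_DA|\nabla\theta|^2\leq E_0:=\frac12\int_\omega w .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:div}, every $z\in H^1\cap L^\infty$ satisfies
\[
\int_D z\,u\cdot\nabla z+\int_\omega wz_\inn^2=\frac12\int_\omega w(z_\inn^2+z_\out^2)\geq0 .
\]
This gives uniqueness. If $u$ is bounded, the identity extends to $H^1$ and the Lax--Milgram lemma gives a solution. The test functions $\min(\theta,0)$ and $(\theta-1)_+$ show that $0\leq\theta\leq1$, and the test function $\theta$ gives $\int A|\nabla\theta|^2\leq\int w(\theta_\inn-\theta_\inn^2/2)\leq E_0$. In general, $u-w\et$ is an $L^2$ limit of smooth, compactly supported, divergence-free fields \cite[Chapter I, Theorem 1.4]{Temam}, and \eqref{eq:energy} allows us to pass to the limit in \eqref{eq:weak}.
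\end{proof}

For the uniform stream $w\equiv U$ we add the equation of motion. Let $X_\Omega$ be the space of divergence-free fields of $H^1(D;\R^3)$ that are tangent to the walls and vanish a.e.\ in $\Omega$ and on both ends.

\begin{definition}
Let $w\equiv U$ and let $(\Omega,u)$ be admissible. For $\nu>0$, we call $u$ a $\nu$-flow past $\Omega$ if $u\in H^1(D;\R^3)$, $u=U\et$ on both ends, and
\begin{equation}\label{eq:NS}
\nu\int_D\nabla u:\nabla v+\int_D(u\cdot\nabla u)\cdot v=0\qquad\text{for all }v\in X_\Omega .
\end{equation}
We call $u$ a $0$-flow if it minimizes $\int_D|u|^2$ among the fields that are admissible with $\Omega$.
\end{definition}

For $\nu>0$ these are the steady Navier--Stokes equations, with no slip on the fin and free slip on the walls. By Kelvin's theorem, the $0$-flow is the potential flow of an ideal fluid.

\subsection{The cost functional $F(\Omega,u)$}

All the heat that leaves the base is carried out of the duct by the coolant. The heat flux, divided by $c(T_d-T_\infty)$, is therefore
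\[
F(\Omega,u)=\int_\omega w\,(1-\theta_\out).
\]
Let $\psi\in H^1_\Gamma$ with $0\leq\psi\leq1$. Then $F\geq\int w(1-\theta_\out)\psi_\out$. Combining \eqref{eq:weak} with \eqref{eq:div} for $\phi=\theta\psi$, we obtain the lower estimate
\begin{equation}\label{eq:lower}
F(\Omega,u)\geq\int_\omega w\,(\psi_\out-\psi_\inn)+\int_D(A\nabla\theta-\theta u)\cdot\nabla\psi .
\end{equation}
The upper estimate involves the function
\[
G(s)=1-s+s\log s\quad(0\leq s\leq1),\qquad G(s)=0\quad(s\geq1).
\]

\begin{proposition}\label{prop:main}
Let $(\Omega,u)$ be admissible, and let $\rho:\overline D\to[0,1]$ be a Lipschitz function vanishing on $\Gamma$. Then
\begin{equation}\label{eq:main}
F(\Omega,u)+\frac12\int_\omega w\,(\theta_\out-\rho_\out^2)_+^2\leq\int_DA|\nabla\rho|^2+\int_D\big(u\cdot\nabla G(\rho^2)\big)_++\int_\omega w\,G(\rho_\inn^2).
\end{equation}
\end{proposition}

\begin{proof}
Let $0<\varepsilon<1$. The function $z=\varepsilon+(1-\varepsilon)\theta$ takes values in $[\varepsilon,1]$ and also satisfies the identity \eqref{eq:weak}. Put $s=\rho^2$ and $\Phi(z,s)=zG(s/z)$. Then $\Phi$ is convex in $z$, it is a $C^1$ function of $(z,\rho)\in[\varepsilon,1]\times[0,1]$, and
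\[
\Phi_z=(1-s/z)_+,\qquad \Phi_s=-\log_+(z/s).
\]
We use the test function $\psi=1-\Phi_z=\min(1,\rho^2/z)\in H^1_\Gamma$, and bound the three terms of \eqref{eq:weak} from above.

First, $\nabla\psi=0$ a.e.\ on $\{s\geq z\}$, while on $\{s<z\}$
\[
\nabla z\cdot\nabla\psi=|\nabla\rho|^2-\Big|\nabla\rho-\frac{\rho}{z}\nabla z\Big|^2\leq|\nabla\rho|^2 .
\]
Second, $z\leq1$ implies that $\Phi_s$ lies between $G'(s)=\log s$ and $0$. Hence
\[
\psi\,u\cdot\nabla z=u\cdot\nabla(z-\Phi)+\Phi_s\,u\cdot\nabla s\leq u\cdot\nabla(z-\Phi)+\big(u\cdot\nabla G(s)\big)_+ .
\]
The integral of $u\cdot\nabla(z-\Phi)$ is given by \eqref{eq:div}. Third, the terms at $t=0$ add up to $w$ times
\[
-(z-\Phi)+(z-1)(1-\Phi_z)=-1+\Phi+(1-z)\Phi_z\leq-1+\Phi(1,s)=-1+G(s),
\]
by convexity. It follows that $\int_\omega w\,(1-z+\Phi)_\out$ is at most the right-hand side of \eqref{eq:main}. Finally, $\Phi\geq\frac12(z-s)_+^2$, because $\Phi=0$ for $z\leq s$ and $\Phi_z\geq(z-s)_+$ for $z\leq1$. We conclude by letting $\varepsilon\to0$.
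\end{proof}

\begin{remark}
Suppose that $\Omega$ and the fluid region are Lipschitz, and that perfect contact is replaced by Newton's law between the fin and the adjacent fluid, with a coefficient $h>0$. Then \eqref{eq:weak} has the additional term $h\int_{D\cap\partial\Omega}[z][\psi]$, the brackets denoting jumps. This term is nonpositive, since $\psi$ is a nonincreasing function of $z$. So \eqref{eq:main} still holds, whatever the values of $h$ and of the wetted area.
\end{remark}

\section{Optimal design problem for the coupled model}\label{sec:opt}

\subsection{The optimal design problem}\label{sec:pb}

The volume $V$ matters through the product $m=kV$, which we fix. When $w\equiv U$, taking $\phi=t$ in \eqref{eq:div} gives
\[
\|u-U\et\|_{L^2(D)}^2=\int_D|u|^2-U^2|D| .
\]
This norm thus measures the additional kinetic energy needed to set the fluid in motion past the fin.

\begin{quote}
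\noindent\textbf{Optimal design problem with volume and disturbance constraints.}
\textit{Let $w\equiv U$, let $m,k,\kappa,\delta>0$ and $\nu\geq0$. Determine
\begin{equation}\label{eq:pb}
\mathcal F_\nu(k,\kappa,\delta)=\sup F(\Omega,u),
\end{equation}
the supremum being taken over all fins with $k|\Omega|\leq m$ and all $\nu$-flows past them with $\|u-U\et\|_{L^2(D)}\leq\delta$.}
\end{quote}

We study the limit $k\to\infty$, $\kappa\to0$, followed by $\delta\to0$. The data $D$, $\Gamma$, $w$ and $m$ are fixed.

Some notation is needed. Let $d(y)=\dist(y,\gamma)$, and let $P(y)$ be the point of $\overline\gamma$ closest to $y$. Define $R>0$, $\rho_*$ and $F^*$ by
\begin{equation}\label{eq:R}
m=\int_\omega w\,d^2\log_+\frac{R^2}{d^2},\qquad \rho_*=\min\Big(1,\frac dR\Big),\qquad F^*=\int_\omega w\,(1-\rho_*^2).
\end{equation}
The first integral increases continuously and strictly from $0$ to $+\infty$ with $R$, so $R$ is well defined. These formulas give
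\begin{equation}\label{eq:dual}
F^*=\frac m{R^2}+\int_\omega w\,G(\rho_*^2).
\end{equation}
For a bounded function $f\geq0$ on $\omega$, the \emph{transport density} $\mathcal Tf$ is defined by
\begin{equation}\label{eq:T}
\int_\omega\zeta\,\mathcal Tf=\int_\omega f(y)\Big(\int_{[P(y),y]}\zeta\,d\ell\Big)dy\qquad\text{for all bounded Borel }\zeta .
\end{equation}
Extend $f$ by zero, and parametrize each ray normal to $\overline\gamma$ by the distance $r$ to $\gamma$. Cartesian or polar coordinates give, on that ray,
\begin{equation}\label{eq:Tray}
\mathcal Tf(r)=r^{-j}\int_r^\infty f(s)s^j\,ds,\qquad j=0\text{ if }|y_1|<a,\quad j=1\text{ if }|y_1|>a .
\end{equation}
We set $\mu^*=\mathcal T\big[w\,d\log_+(R^2/d^2)\big]$. Taking $\zeta=1$ shows that $\int_\omega\mu^*=m$.

\subsection{Main results: the optimal flux and the optimal thickness}\label{sec:results}

The first result requires no limit and no equation of motion.

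\begin{theorem}\label{th:bound}
Assume $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$. For all $k,\kappa>0$, every admissible pair with $k|\Omega|\leq m$ satisfies
\[
F(\Omega,u)\leq F^*+\frac{\kappa|D|}{R^2}+\frac1R\|u-w\et\|_{L^1(D)} .
\]
\end{theorem}

The second shows that $F^*$ is the optimal value. No relation between $k$, $\kappa$ and $\nu$ is assumed.

\begin{theorem}\label{th:value}
Assume $\mathbf{(H_1)}$ and $w\equiv U$. Let $k_n\to\infty$, $\kappa_n\to0$ and $\nu_n\geq0$. There exist fins $\Omega_n$ and $\nu_n$-flows $u_n$ past them such that
\begin{equation}\label{eq:maxseq}
k_n|\Omega_n|\leq m,\qquad u_n\to w\et\ \text{ in }L^2(D),\qquad F(\Omega_n,u_n)\to F^* .
\end{equation}
Consequently, for every $\delta>0$, as $k\to\infty$ and $\kappa\to0$,
\[
F^*\leq\liminf\ \inf_{\nu\geq0}\mathcal F_\nu(k,\kappa,\delta)\leq\limsup\ \sup_{\nu\geq0}\mathcal F_\nu(k,\kappa,\delta)\leq F^*+\frac{|D|^{1/2}}R\,\delta .
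\]
\end{theorem}

The third describes all maximizing sequences.

\begin{theorem}\label{th:shape}
Assume $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$. Let $\kappa_n\to0$, and let $(\Omega_n,u_n)$ be admissible pairs satisfying \eqref{eq:maxseq}. Then the exit temperatures $\theta_{n,\out}$ converge to $\rho_*^2$ in $L^1(\omega,w\,dy)$, and the rescaled thicknesses
\[
\mu_n(y)=k_n\big|\{t:(t,y)\in\Omega_n\}\big|
\]
converge to $\mu^*$ in the sense of measures on $\overline\omega$.
\end{theorem}

\begin{remark}[Explicit formulas]
If $w\equiv U$ and $a+R\leq H/2$, then \eqref{eq:R} and \eqref{eq:Tray} give
\[
m=U\Big(\frac49aR^3+\frac\pi8R^4\Big),\qquad F^*=U\Big(\frac43aR+\frac\pi4R^2\Big),
\]
\[
\mu^*=\frac{UR^2}2\,G\Big(\frac{d^2}{R^2}\Big)\ \text{ if }|y_1|<a,\qquad \mu^*=\frac{2UR^3}{9d}\,G\Big(\frac{d^3}{R^3}\Big)\ \text{ if }|y_1|>a .
\]
Thus $R$ is the height of the optimal fin, and $\mu^*$ takes the place of Schmidt's parabola. As $a\to0$ we find $F^*=\sqrt{\pi Um/2}$, which is \eqref{eq:law}. For $1\,\mathrm{cm}^3$ of copper in air at $1\,\mathrm{m/s}$, this means $R\approx3\,\mathrm{cm}$ and about $0.87\,\mathrm{W/K}$. The P\'eclet number $UR/\kappa$ is then about $1400$, and $V/R^3\approx0.04$.
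\end{remark}

Theorem \ref{th:value} provides one suitable steady flow for each fin, and does not control the pumping power. When $k$ is allowed to be very large, a second design removes both drawbacks. Recall that $\nu/\kappa$ is the Prandtl number.

\begin{theorem}\label{th:power}
Assume $\mathbf{(H_1)}$ and $w\equiv U$. For every $\eta>0$ there exist $\kappa_0,C_0>0$ with the following property. If $0<\kappa<\kappa_0$, $\nu>0$ and $k$ is large enough (depending on $\eta,\kappa,\nu$), there is a fin $\Omega$ with $k|\Omega|\leq m$ past which $\nu$-flows exist, and every such flow satisfies
\[
F(\Omega,u)\geq F^*-\eta,\qquad\|u-U\et\|_{L^2(D)}\leq\eta,\qquad\nu\int_D|\nabla u|^2\leq C_0\,\frac\nu\kappa .
\]
\end{theorem}

\subsection{Proof of Theorems \ref{th:bound} and \ref{th:shape} (upper bound and limit shape)}

Apply Proposition \ref{prop:main} with $\rho=\rho_*$, which vanishes on $\Gamma$ by $\mathbf{(H_1)}$. One has $\int A|\nabla\rho_*|^2\leq(m+\kappa|D|)/R^2$. The function $G(\rho_*^2)$ does not depend on $t$, so $u\cdot\nabla G(\rho_*^2)$ has zero integral by \eqref{eq:div}. Since $|\nabla G(\rho_*^2)|=4\rho_*\log(1/\rho_*)/R\leq2/R$, we get
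\[
\int_D\big(u\cdot\nabla G(\rho_*^2)\big)_+=\frac12\int_D\big|(u-w\et)\cdot\nabla G(\rho_*^2)\big|\leq\frac1R\|u-w\et\|_{L^1}.
\]
With \eqref{eq:dual}, this yields
\begin{equation}\label{eq:stab}
F(\Omega,u)+\frac12\int_\omega w(\theta_\out-\rho_*^2)_+^2\leq F^*+\frac{\kappa|D|}{R^2}+\frac1R\|u-w\et\|_{L^1},
\end{equation}
and Theorem \ref{th:bound} follows.

\paragraph{The exit temperature.} Under \eqref{eq:maxseq}, inequality \eqref{eq:stab} shows that $(\theta_{n,\out}-\rho_*^2)_+\to0$ in $L^2(w\,dy)$. Moreover $\int w(\theta_{n,\out}-\rho_*^2)=F^*-F(\Omega_n,u_n)\to0$. Hence $\theta_{n,\out}\to\rho_*^2$ in $L^1(w\,dy)$.

\paragraph{The thickness.} Let the measure $\mu$ be a limit point of $(\mu_n)$; its mass is at most $m$. Let $\zeta\in C^1(\overline\omega)$ vanish near $\overline\gamma$, and set
\[
\phi(y)=\int_{[P(y),y]}\zeta\,d\ell=d(y)\int_0^1\zeta\big(P(y)+r(y-P(y))\big)\,dr .
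\]
This function is Lipschitz, vanishes near $\overline\gamma$, and satisfies $|\phi|\leq\|\zeta\|_\infty d$ and $\nabla d\cdot\nabla\phi=\zeta$ a.e. For small $|s|$, apply Proposition \ref{prop:main} with $\rho=\min(1,(d+s\phi)/R)$. This function does not depend on $t$, and $R^2|\nabla\rho|^2\leq1+2s\zeta+Cs^2$. Letting $n\to\infty$ gives
\[
F^*\leq\frac1{R^2}\Big(m+2s\int\zeta\,d\mu+Cms^2\Big)+\int_\omega w\,G\Big(\frac{(d+s\phi)^2}{R^2}\Big).
\]
By \eqref{eq:dual}, equality holds at $s=0$. The derivative of the right-hand side therefore vanishes there, that is,
\[
\int\zeta\,d\mu=\int_\omega w\,d\,\log_+(R^2/d^2)\,\phi=\int_\omega\zeta\mu^* .
\]
So $\mu=\mu^*$ on $\overline\omega\setminus\overline\gamma$. This already accounts for a mass $m$, hence $\mu=\mu^*$ on $\overline\omega$. \qed

\subsection{Tools for the constructions}

\paragraph{The adjoint state.} Let $N>0$ and let $I=(t_-,t_+)$ be an interval containing $t_0$, with $\overline I\subset(0,L)$. Let $\tau(t)$ be the continuous function equal to $-N$ for $t\leq t_-$, equal to $N$ for $t\geq t_+$, and affine on $I$. Define
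\[
\Psi=\min\big\{1,\max\{\rho_*^2,e^{\tau}\rho_*\}\big\},\qquad Z=\{(t,y)\in I\times\omega:\ d(y)<Re^{-|\tau(t)|}\}.
\]
The function $\Psi$ is Lipschitz, takes values in $[0,1]$, vanishes on $(0,L)\times\gamma$, and is $C^1$ outside a closed null set. On $(I\times\omega)\setminus Z$ it equals $1$ if $\tau\geq0$ and $\rho_*^2$ if $\tau\leq0$. Hence
\begin{equation}\label{eq:Psi}
\Psi=e^\tau d/R\ \text{ on }Z,\qquad w\,\partial_t\Psi=g\Psi\ \text{ a.e.\ in }D,\quad\text{where }g=w\tau'\mathbf 1_Z .
\end{equation}
The two numbers
\begin{equation}\label{eq:mN}
m_N=\int_Dg\,d^2=\int_\omega w\,d^2\min\Big(2N,\log_+\frac{R^2}{d^2}\Big),\qquad F_N=\int_\omega w(\Psi_\out-\Psi_\inn)
\end{equation}
do not depend on $I$. One has $m_N<m$, and $F_N\to F^*$ as $N\to\infty$.

\paragraph{Three facts on viscous flows.} Here $w\equiv U$ and $\nu>0$.

\smallskip\noindent\emph{(a) Hollow bodies.} Let $B\subset D$ be open, at a positive distance from both ends. A \emph{skin} of $B$ is a set $\{x\in B:\dist(x,D\setminus B)<\lambda\}$; its volume tends to $0$ with $\lambda$. If $\Omega$ contains a skin of $B$, multiplication by $\mathbf 1_B$ maps $X_\Omega$ into itself, and $u\mathbf 1_B\in X_\Omega$ for every $\nu$-flow $u$. Testing \eqref{eq:NS} with $u\mathbf 1_B$ gives $u=0$ in $B$. So $\Omega$ and $\Omega\cup B$ have the same $\nu$-flows.

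\smallskip\noindent\emph{(b) Energy identity.} Let $\tilde u\in H^1$ be admissible with $\Omega$ and equal to $U\et$ on both ends. Let $u$ be a $\nu$-flow and $v=u-\tilde u\in X_\Omega$. Since $\int(u\cdot\nabla v)\cdot v=\int(u\cdot\nabla v)\cdot\et=0$, integration by parts in \eqref{eq:NS} gives
\begin{equation}\label{eq:hopf}
\nu\|\nabla v\|_2^2=-\nu\int_D\nabla\tilde u:\nabla v+\int_D(u\cdot\nabla v)\cdot(\tilde u-U\et).
\end{equation}
If the part of the last integral that is quadratic in $v$ is at most $\frac\nu2\|\nabla v\|_2^2$ for all $v\in X_\Omega$, then a $\nu$-flow exists by the Galerkin argument of Leray and Hopf \cite[Chapter II, \S1]{Temam}.

\smallskip\noindent\emph{(c) Reflection.} Divide $\omega$ into squares $q$ of side $p$, and assume that the parts of $\Omega$ in any two adjacent columns $(0,L)\times q$ are mirror images. Take a $\nu$-flow in one column, regarded as a duct, and extend it by successive reflections. The result $u$ is a $\nu$-flow in $D$. Indeed, given $v\in X_\Omega$, reflect its restrictions back to the first column and add them. The normal components on the lateral faces cancel in pairs or vanish, so the sum is a test field for the column, and \eqref{eq:NS} follows. On each section $\{t\}\times q$, the component $u\cdot\et$ has mean $U$, and each other component vanishes on a side of $q$. Poincar\'e's inequality gives
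\begin{equation}\label{eq:column}
\|u-U\et\|_2\leq Cp\,\|\nabla u\|_2 .
\end{equation}
The same holds for Stokes flows, for which the nonlinear term of \eqref{eq:NS} is omitted.

\subsection{Proof of Theorem \ref{th:value} (a stack of perforated plates)}\label{sec:plates}

Fix $N>0$ and $\eta_0>0$. We construct pairs satisfying the first two conditions of \eqref{eq:maxseq} for large $n$, and
\begin{equation}\label{eq:goal}
\liminf_{n\to\infty}F(\Omega_n,u_n)\geq F_N-\eta_0 .
\end{equation}
Theorem \ref{th:bound} and a diagonal argument then give both statements of Theorem \ref{th:value}. We keep a general profile $w$, except in Step 4.

\paragraph{Step 1. Choice of the density of metal.}

\begin{lemma}\label{lem:density}
There exist an interval $I$, a segment $\gamma'\subset\gamma$ with $I\times\gamma'\subset\Gamma$, and a positive function $\mu\in C^1(\overline I\times\overline\omega)$ with $\int\mu<m$, such that
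\[
\Big|\int_{I\times\omega}\big(\mu\nabla_y\vartheta\cdot\nabla_y\Psi-w\vartheta\,\partial_t\Psi\big)\Big|\leq\eta_0
\]
for every $\vartheta\in L^2(I;H^1(\omega))$ that vanishes on $I\times\gamma'$ and satisfies $0\leq\vartheta\leq1$ and $\int\mu|\nabla_y\vartheta|^2\leq E_0$.
\end{lemma}

\begin{proof}
For small $\eta>0$, let $\gamma'=[-a+\eta,a-\eta]\times\{0\}$, and choose $I$ by $\mathbf{(H_1)}$. We use $\tau\in(-N,N)$ as a variable instead of $t$. This leaves the statement unchanged, provided the density found below is finally multiplied by $\tau'$. The constants $C$ do not depend on $\eta$.

Set $\mu_\tau=\mathcal T[w\,d\,\mathbf 1_{\{d<Re^{-|\tau|}\}}]$. It vanishes outside $Z$, and $\iint\mu_\tau\,dy\,d\tau=m_N$. Let $\phi\in H^1(\omega)$ vanish on $\gamma$ and near its endpoints. Integrating along the rays and using \eqref{eq:Psi}, we find
\begin{equation}\label{eq:adjoint}
\int_\omega\mu_\tau\nabla_y\Psi\cdot\nabla\phi=\frac{e^\tau}R\int_\omega\mu_\tau\nabla d\cdot\nabla\phi=\int_\omega w\,\partial_\tau\Psi\,\phi .
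\end{equation}
The density $\mu_\tau$ may be unbounded near the endpoints of $\gamma$, and we modify it there. Let $O$ be the set of points of $\omega$ at distance less than $2\eta$ from an endpoint. Let $\chi:\omega\to[0,1]$ vanish within distance $\eta$ of the endpoints and equal $1$ outside $O$, with $|\nabla\chi|\leq C/\eta$. Choose a smooth $\beta\geq\eta$ on $\overline\omega$, with $\beta\geq1/\eta$ on $O$ and $\int\beta\leq C\eta$. Set $\mu=\beta+\hat\mu$, where $\hat\mu\geq0$ is smooth and $\|\hat\mu-\chi\mu_\tau\|_{L^2((-N,N)\times\omega)}\leq\eta$. Then $\iint\mu\leq m_N+C\eta<m$ for small $\eta$.

By \eqref{eq:adjoint} with $\phi=\chi\vartheta$, the integral to be estimated equals
\[
\iint(\beta+\hat\mu-\chi\mu_\tau)\nabla_y\vartheta\cdot\nabla_y\Psi-\iint\mu_\tau\vartheta\,\nabla\chi\cdot\nabla_y\Psi-\iint(1-\chi)w\vartheta\,\partial_\tau\Psi .
\]
Since $\iint\beta|\nabla_y\vartheta|^2\leq E_0$, the Cauchy--Schwarz inequality bounds the first term by $C\sqrt\eta$. The third term is $O(\eta^2)$. In the second, $\mu_\tau|\nabla\chi|\leq C\eta^{-2}\mathbf 1_O$ by \eqref{eq:Tray}. As $\vartheta$ vanishes on a boundary segment of length $\eta$ of each component of $O$, Poincar\'e's inequality gives $\eta^{-2}\int_O\vartheta\leq C\|\nabla_y\vartheta\|_{L^2(O)}$. Since $\beta\geq1/\eta$ on $O$, this term is also $O(\sqrt\eta)$. It suffices to take $\eta$ small.
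\end{proof}

\paragraph{Step 2. Definition of the fin.} From now on $I$ and $\mu$ are fixed, $\Lambda=\max\mu$, and we omit the index $n$, which is assumed large. Divide $I$ into intervals $(t_j,t_{j+1})$ of length $\varepsilon\leq\kappa$. Divide $\omega$ into squares $q$ of side $p\leq\varepsilon/k$. Remove from each $q$ the concentric closed square $q'$ of side $\alpha p$, where $\alpha\leq1/2$, and call $\omega_p$ what remains of $\omega$. The parameters $\alpha\to0$ and $p$ are specified below. With $\mu_j=\mu(t_j,\cdot)$, set
\[
B=\bigcup_j\Big(t_j,t_j+\frac{\varepsilon\Lambda}k\Big)\times\omega_p,\qquad M=\bigcup_j\Big\{(t,y):y\in\omega_p,\ t_j<t<t_j+\frac{\varepsilon\mu_j(y)}k\Big\}\subset B .
\]
The fin $\Omega$ is the union of $M$ and of a skin of $B$, so thin that $k|\Omega\setminus M|\to0$. The plates $M$ conduct the heat, and the skin gives them a constant outer thickness. Each plate stands on $\Gamma$, and $k|\Omega|\to\int\mu<m$.

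\paragraph{Step 3. An admissible flow.} Let $w_q$ be a fixed smooth bump, rescaled to $q'$ and normalized by $\int w_q=\int_qw$. By Bogovskii's theorem \cite[Theorem III.3.1]{Galdi} and scaling, there is $\xi_q\in W^{1,4}_0(q;\R^2)$ with
\[
\dv\xi_q=w_q-w,\qquad\|\xi_q\|_\infty+\|\nabla\xi_q\|_{L^2(q)}\leq C_\alpha p .
\]
Here and below $C_\alpha$ depends on $n$ only through $\alpha$. Let $\chi(t)\in[0,1]$ equal $1$ on the intervals $[t_j,t_j+\varepsilon\Lambda/k]$ and $0$ at distance at least $p$ from them, with $p|\chi'|+p^2|\chi''|\leq C$. In the column over $q$, define
\[
\tilde u=\big((1-\chi)w+\chi w_q,\ -\chi'\xi_q\big).
\]
This field belongs to $H^1(D)$, satisfies \eqref{eq:div} and vanishes in $B$. It equals $w\et$ outside the set $\Sigma$ of points whose abscissa is within distance $p$ of one of these intervals, and $|\Sigma|\leq C/k$. Therefore
\begin{equation}\label{eq:utilde}
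\|\tilde u\|_\infty\leq C_\alpha,\qquad\|\tilde u-w\et\|_2+p\|\nabla\tilde u\|_{L^2(\Sigma)}\leq C_\alpha k^{-1/2}.
\end{equation}

\paragraph{Step 4. The actual flow.} Let $w\equiv U$. If $\nu=0$, the minimizing property gives $\|u-U\et\|_2\leq\|\tilde u-U\et\|_2$.

Let $\nu>0$. By (a) we may replace $\Omega$ by $B$, and by (c) we may work in a single column. Every $H^1$ field $v$ vanishing in $B$ satisfies $\|v\|_{L^2(\Sigma)}\leq Cp\|\nabla v\|_2$. This is Poincar\'e's inequality in the sections of the holes and in the cubes of side $p$ adjacent to the plates. The last integral of \eqref{eq:hopf} is thus at most $C_\alpha p\|\nabla u\|_2\|\nabla v\|_2$, and its quadratic part at most $C_\alpha p\|\nabla v\|_2^2$. We require $C_\alpha p\leq\nu/2$. Then a $\nu$-flow exists, and $\|\nabla v\|_2\leq\|\nabla\tilde u\|_2+\frac12\|\nabla u\|_2$, whence $\|\nabla u\|_2\leq4\|\nabla\tilde u\|_2$. We extend it to $D$ by reflection and apply \eqref{eq:column}.

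In both cases, \eqref{eq:utilde} gives
\[
\|u-U\et\|_2\leq C_\alpha k^{-1/2}.
\]
We let $\alpha\to0$ so slowly that the right-hand side tends to $0$, and then choose $p$.

\paragraph{Step 5. Limit of the temperature in the plates.} For $t\in(t_j,t_{j+1})$ and $y\in\omega_p$, define
\[
\Theta(t,y)=\int_0^1\theta\Big(t_j+\frac{s\varepsilon\mu_j(y)}k,y\Big)ds,\qquad\Xi(t,y)=\int_0^1(\nabla_y\theta)\Big(t_j+\frac{s\varepsilon\mu_j(y)}k,y\Big)ds .
\]
By \eqref{eq:energy} and a change of variable,
\begin{equation}\label{eq:plate}
\sum_j\varepsilon\int_{\omega_p}\mu_j\int_0^1|\nabla\theta|^2\Big(t_j+\frac{s\varepsilon\mu_j}k,y\Big)ds\,dy=k\int_M|\nabla\theta|^2\leq E_0 .
\end{equation}
Since $\min\mu>0$, the field $\Xi$ is bounded in $L^2(I\times\omega_p)$, and the chain rule gives $\|\nabla_y\Theta-\Xi\|_{L^2(I\times\omega_p)}\leq C\varepsilon/k$.

Set $\Xi=0$ in the holes. Extend $\Theta(t,\cdot)$ into each hole $q'$, as in \cite{CSJP}, from the collar between $q'$ and its concentric double, and truncate it to $[0,1]$. By scaling, this multiplies its Dirichlet integral by at most a universal constant. Along a subsequence that realizes the lower limit in \eqref{eq:goal}, $\Theta$ converges weakly in $L^2(I;H^1(\omega))$ to some $\vartheta$, with $0\leq\vartheta\leq1$ and $\vartheta=0$ on $I\times\gamma'$. The holes have total area $\alpha^2|\omega|\to0$, so $\Xi\rightharpoonup\nabla_y\vartheta$ in $L^2$. By \eqref{eq:plate} and lower semicontinuity, $\int\mu|\nabla_y\vartheta|^2\leq E_0$. Finally,
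\[
\|\theta-\Theta\|_{L^2(I\times\omega)}^2\leq\varepsilon^2\|\partial_t\theta\|_2^2+\alpha^2|D|\leq\frac{\varepsilon^2E_0}\kappa+\alpha^2|D|\longrightarrow0,
\]
so that $\theta\rightharpoonup\vartheta$ in $L^2(I\times\omega)$.

\paragraph{Step 6. Limit of the flux and conclusion.} Let $\sigma(t)$ be the continuous function equal to $t$ outside $I$, equal to $t_j$ on $[t_j,t_j+\varepsilon\Lambda/k]$, and affine on the rest of each $[t_j,t_{j+1}]$. We use \eqref{eq:lower} with $\psi(t,y)=\Psi(\sigma(t),y)$. The boundary term equals $F_N$.

The gradients $\nabla\psi$ are uniformly bounded and converge to $\nabla\Psi$ in measure. As $u\to w\et$ in $L^2$ and $\partial_t\Psi=0$ outside $I\times\omega$,
\[
\int_D\theta\,u\cdot\nabla\psi\longrightarrow\int_{I\times\omega}w\vartheta\,\partial_t\Psi .
\]
Outside $M$, estimate \eqref{eq:energy} gives
\[
\Big|\int_{D\setminus M}A\nabla\theta\cdot\nabla\psi\Big|\leq CE_0^{1/2}\big(\kappa|D|+k|\Omega\setminus M|\big)^{1/2}\longrightarrow0 .
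\]
In the $j$-th plate, $\psi=\Psi(t_j,y)$. Hence
\[
k\int_M\nabla\theta\cdot\nabla\psi=\sum_j\int_{t_j}^{t_{j+1}}\!\!\int_\omega\mu_j\,\Xi\cdot\nabla_y\Psi(t_j,y)\,dy\,dt\longrightarrow\int_{I\times\omega}\mu\nabla_y\vartheta\cdot\nabla_y\Psi,
\]
because the step functions $\mu_j\nabla_y\Psi(t_j,\cdot)$ converge to $\mu\nabla_y\Psi$ boundedly and almost everywhere. Lemma \ref{lem:density} now gives \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{th:power} (hollow beads on thin stalks)}

Fix $N$ with $F_N>F^*-\eta/2$. By $\mathbf{(H_1)}$, $\dist(x,\Gamma)\leq d(y)+|I|$ on $I\times\omega$, and $\int_Dg$ does not depend on $I$. Since $m_N<m$, we can fix a short interval $I$ and a small $c_0>0$ such that
\begin{equation}\label{eq:budget}
\int_D(g+c_0)\big(\dist(x,\Gamma)+c_0\big)^2\,dx<m .
\end{equation}
Let $K\geq1$, $\kappa>0$ and $\nu>0$ be given, and let $n$ be a large integer. Constants $C$ do not depend on $K,\kappa,\nu,n,k$. We write $o(1)$ for a quantity that tends to $0$ when $k\to\infty$ and then $n\to\infty$.

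\paragraph{Step 1. Definition of the fin.} Divide $D$ into $n^3$ boxes $Q_i$ similar to $D$, with centres $x_i$. Let $B_i$ be the ball of centre $x_i$ and radius $r=K/(\kappa n^3)$, let $B=\bigcup B_i$, and set $g_i=\int_{Q_i}(g+c_0)$, so that $0<g_i\leq Cn^{-3}$.

We choose, one after the other, points $z_i\in\Gamma$ with $\ell_i:=|x_i-z_i|\leq\dist(x_i,\Gamma)+c_0$, such that $[z_i,x_i]$ meets neither the other closed balls nor the previous segments. This is possible for large $n$. Indeed, by compactness the points of $\Gamma$ satisfying the length condition have an area bounded from below. They are seen from $x_i$, whose height is at least $H/(2n)$, under a solid angle at least $1/(Cn)$. The other balls subtend at most $C\sum_{j\neq i}r^2|x_i-x_j|^{-2}\leq Cn^3r^2=O(n^{-3})$, and the segments subtend a null set.

Take orthonormal coordinates $(s,\xi_1,\xi_2)$ centred at $x_i$ in which $z_i=(-\ell_i,0,0)$, and define $b_i>0$ by $4kb_i^2=g_i\ell_i$. Let $S_i$ be the part of $D$ covered by the curves
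\begin{equation}\label{eq:fibres}
s\mapsto\Big(s,\ (b_i+s_+)\zeta_1,\ \frac{b_i^2\,\zeta_2}{b_i+s_+}\Big),\qquad s<\frac r2,\quad(\zeta_1,\zeta_2)\in(-1,1)^2 .
\end{equation}
This is a square stalk rooted in $\Gamma$, which flattens into a leaf inside $B_i$. The curves have speed at most $\sqrt3$, and the parametrization has constant Jacobian $b_i^2$. The fin $\Omega$ is the union of the $S_i$ and of a skin of $B$ of volume at most $k^{-2}$. As $k\to\infty$, $k|\Omega|$ tends to $\sum g_i\ell_i(\ell_i+r/2)$, which is less than $m$ for large $n$ by \eqref{eq:budget}.

\paragraph{Step 2. The flow.} Let $W$ be the Stokes flow past $B$; it is unique and minimizes the Dirichlet integral. Let $\chi_0$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Comparison with
\[
U\et-\sum_i\operatorname{curl}\Big(\chi_0\Big(\frac{|x-x_i|}r\Big)\frac U2\,\et\times(x-x_i)\Big)
\]
gives $\|\nabla W\|_2^2\leq Cn^3r=CK/\kappa$. By (c) with $p=H/n$, we have $W\to U\et$ in $L^2$ as $n\to\infty$. Since $W$ is bounded in $L^6$, the convergence holds in $L^4$.

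We now correct $W$ near the stalks. Each segment meets the floor and $\partial B_i$ transversally. Near the part of the segment lying between these two surfaces, there are thus smooth coordinates $(s',\xi)$, with $\xi=(\xi_1,\xi_2)$, in which both surfaces are level sets of $s'$. Let $\lambda=k^{-1/5}$ and $\varphi=\chi_0(\log|\xi|/\log\lambda)$, so that $\varphi=0$ for $|\xi|\leq\lambda^2$ and $\varphi=1$ for $|\xi|\geq\lambda$. Let $Y$ be the map $(s',\xi)\mapsto(s',\varphi\xi)$. Then $DY$ is bounded uniformly in $k$, and $\nabla\varphi$ and $D^2Y$ tend to $0$ in $L^2$ as $k\to\infty$, because $\int_{\lambda^2}^{\lambda}(\varrho\log\lambda)^{-2}\varrho\,d\varrho=1/|\log\lambda|$. Set
\[
W_k=\operatorname{adj}(DY)\,W\circ Y
\]
in these tubes, and $W_k=W$ elsewhere. By Piola's identity, $W_k$ is divergence free. It is tangent to the floor and vanishes on the spheres, since $Y$ preserves them. It vanishes on the stalks, where $DY$ has rank one because $b_i=O(k^{-1/2})$. The Stokes flow $W$ is smooth up to the spheres and, by reflection, up to the floor. Hence $W_k\to W$ in $H^1$ as $k\to\infty$.

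By (a) we may replace $\Omega$ by $\Omega\cup B$. We use \eqref{eq:hopf} with $\tilde u=W_k$. Since $\int\nabla W:\nabla v=0$,
\[
\nu\|\nabla v\|_2\leq\nu\|\nabla(W_k-W)\|_2+\big(\|W_k\|_4+C\|\nabla v\|_2\big)\|W_k-U\et\|_4 .
\]
As $\|W_k-U\et\|_4=o(1)$, $\nu$-flows exist, and all of them satisfy $\|\nabla v\|_2=o(1)$. Therefore
\begin{equation}\label{eq:beadflow}
\|u-U\et\|_2=o(1),\qquad\|\nabla u\|_2^2\leq CK/\kappa+o(1).
\end{equation}

\paragraph{Step 3. The test function.} Let $\psi_i=\Psi(x_i)$ and $\Psi_n=\Psi+\sum_i\chi_0(|x-x_i|/r)(\psi_i-\Psi)$. These functions are uniformly Lipschitz and differ from $\Psi$ on a set of vanishing volume. Let $l_i(s)$ be continuous, equal to $0$ for $s\leq-\ell_i+r$, equal to $1$ for $s\geq-r$, and affine in between. Set $\psi=\varphi\Psi_n+(1-\varphi)\psi_il_i$ in the $i$-th tube, and $\psi=\Psi_n$ elsewhere. Then $\psi\in H^1_\Gamma$, $0\leq\psi\leq1$, $\psi=\psi_il_i$ on $S_i\cup B_i$, and $\|\nabla\psi-\nabla\Psi\|_2=o(1)$. From \eqref{eq:lower}, \eqref{eq:energy}, \eqref{eq:Psi} and \eqref{eq:beadflow} we obtain
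\begin{equation}\label{eq:beadF}
F(\Omega,u)\geq F_N+k\int_\Omega\nabla\theta\cdot\nabla\psi-\int_Dg\Psi\theta-C\sqrt\kappa-o(1).
\end{equation}

\paragraph{Step 4. The heat carried by the stalks, and conclusion.} Let $\bar\theta_i(s)$ be the mean of $\theta$ over the section of $S_i$ of abscissa $s$. Then
\begin{equation}\label{eq:stalk}
k\int_\Omega\nabla\theta\cdot\nabla\psi=\sum_ig_i\psi_i\,\frac{\ell_i}{\ell_i-2r}\big(\bar\theta_i(-r)-\bar\theta_i(-\ell_i+r)\big),
\end{equation}
and $r/\ell_i\leq Crn=o(1)$. Let $\theta_i^*$ be the mean of $\bar\theta_i$ over $(r/4,r/2)$, and $E_i=k\int_{S_i}|\nabla\theta|^2$. The curves \eqref{eq:fibres} start on $\Gamma$, where $\theta=0$. Integrating along them and using the Cauchy--Schwarz inequality gives
\[
\bar\theta_i(-\ell_i+r)+|\bar\theta_i(-r)-\theta_i^*|\leq C\Big(\frac{rE_i}{g_i\ell_i}\Big)^{1/2}.
\]
After multiplication by $g_i$ and summation, the right-hand side is at most $C(rnE_0)^{1/2}=o(1)$.

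The number $\theta_i^*$ is an average of means of $\theta$ over the surfaces $\zeta_2=\mathrm{const}$. These are graphs of bounded slope inside $B_i$, and the means have density at most $C/r^2$. Let $\theta_{Q_i}$ be the mean of $\theta$ over $Q_i$. The trace inequality in $B_i$ and the Sobolev inequality in $Q_i$ give
\[
|\theta_i^*-\theta_{Q_i}|\leq Cr^{-1/2}\|\nabla\theta\|_{L^2(B_i)}+|B_i|^{-1/6}\|\theta-\theta_{Q_i}\|_{L^6(Q_i)}\leq Cr^{-1/2}\|\nabla\theta\|_{L^2(Q_i)} .
\]
Since $\|\nabla\theta\|_2^2\leq E_0/\kappa$, it follows that
\[
\sum_ig_i|\theta_i^*-\theta_{Q_i}|\leq C(n^3r\kappa)^{-1/2}=CK^{-1/2}.
\]
Poincar\'e's inequality in the boxes gives $\sum g_i\psi_i\theta_{Q_i}=\int_D(g+c_0)\Psi\theta+o(1)$. So \eqref{eq:stalk} is at least $\int_Dg\Psi\theta-CK^{-1/2}-o(1)$, and \eqref{eq:beadF} becomes
\[
F(\Omega,u)\geq F_N-CK^{-1/2}-C\sqrt\kappa-o(1).
\]
We choose $K$ large and $\kappa_0$ small in terms of $\eta$, then $n$ large, then $k$ large. Together with \eqref{eq:beadflow}, this proves the theorem. \qed

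\section{Comments and conclusion}\label{sec:ccl}

\subsection{Extension to sheared and to deflected streams}

The lower part of a fin often lies in a boundary layer, which \cite{MNP} represents by a variable convective coefficient. Here it is represented by the profile $w$, and Theorems \ref{th:bound} and \ref{th:shape} already cover this case. The value $F^*$ remains sharp among incompressible flows.

\begin{theorem}\label{th:shear}
Assume $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$, and let $k_n\to\infty$ and $\kappa_n\to0$. There exist admissible pairs $(\Omega_n,u_n)$, with $u_n\in H^1(D;\R^3)$, that satisfy \eqref{eq:maxseq}.
\end{theorem}

\begin{proof}
In Section \ref{sec:plates}, omit Step 4 and take $u=\tilde u$, with $\alpha\to0$ so slowly that $C_\alpha k^{-1/2}\to0$ in \eqref{eq:utilde}. Steps 5 and 6 only use the admissibility of $u$ and its convergence to $w\et$.
\end{proof}

These flows are not claimed to solve an equation of motion. For the linear shear $w=Sy_2$ in a wide duct, \eqref{eq:R} gives, as $a\to0$,
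\[
m=\frac4{25}SR^5,\qquad F^*=\frac4{15}SR^3=\frac4{15}\Big(\frac{25}4\Big)^{3/5}S^{2/5}m^{3/5}.
\]

Proposition \ref{prop:main} also limits what can be gained by steering the stream towards the base. Let $\Gamma$ be a disc of centre $x_0$ and radius $a$, and suppose that the ball of centre $x_0$ and radius $a+r$ meets neither end of the duct. Take $\rho=\min\{1,(|x-x_0|-a)_+/r\}$. The measure $-\partial_sG(s^2/r^2)\,ds$ is a probability on $(0,r)$ with second moment $r^2/4$, and a half-sphere of radius $a+s$ has area $2\pi(a+s)^2$. Arguing as for Theorem \ref{th:bound}, we find that every admissible pair with $k|\Omega|\leq m$ satisfies
\[
F(\Omega,u)\leq\frac{m+\kappa|D|}{r^2}+\pi\|u\|_\infty\Big(a+\frac r2\Big)^2 .
\]
In a long duct and for $a,\kappa\to0$, the best $r$ gives $\sqrt{\pi\|u\|_\infty m}$. In that limit, no flow pattern exceeds the value \eqref{eq:law}, computed with its own maximal speed, by more than a factor $\sqrt2$.

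\subsection{Conclusion and perspectives}

Once the warming of the coolant is taken into account, the wetted area no longer provides unlimited cooling. For highly conducting fins that barely disturb a uniform stream at large P\'eclet number, the optimal flux is $F^*$ and the optimal thickness along the stream is $\mu^*/k$. The fine structure is not unique, since both perforated plates and beads on stalks approach the optimum. The second design consists of separate unbranched stalks. In this regime, therefore, the branching discussed in \cite{AS} is not needed at leading order.

Several questions are left open. We have not determined the value of Problem \eqref{eq:pb} at finite P\'eclet number or at a fixed disturbance $\delta$, nor the optimum when the pumping power is the only hydrodynamic constraint. The flows considered are steady, and their stability has not been examined. For a sheared stream between no-slip walls, it remains to reach $F^*$ with solutions of the Navier--Stokes equations. Finally, both maximizing sequences have vanishingly small features, and it would be useful to know how much of $F^*$ survives a lower bound on the feature size.

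\end{document}
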